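# Centered Drift Priors Can Be Stable with Probability of Order 1/R: Independent Symmetric Rows and the Limits of Lyapunov Feasibility Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift of a stationary multivariate Ornstein–Uhlenbeck process must be stable. Wu, Wang and Huang (2026) showed that an $R\times R$ drift with independent, centrally symmetric rows satisfies the Lyapunov inequality for a fixed stationary covariance with probability at most $2^{-R}$. We show that no exponential bound survives when the covariance may depend on the drift. For every $R$, we construct a real matrix that, after its rows are multiplied by independent fair signs, is stable with probability exactly $2^{-\lceil\log_2(R+1)\rceil}\ge 1/(2R)$. Independent, nondegenerate, centered Gaussian rows can come arbitrarily close to this value. When $R+1$ is a power of two, the number of unstable eigenvalues in the sign model is uniformly distributed on $\{0,\dots,R\}$. For fixed matrices with iid symmetric row multipliers, the value is minimax: every multiplier law without an atom at zero permits it in the limit, and no larger value has this property. The probability can remain polynomially large when the covariance must be a correlation matrix. The examples use correlated entries within rows and widely separated time scales. We do not determine the optimum for a fixed multiplier law.

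**Keywords:** Hurwitz stability; Lyapunov inequality; Ornstein–Uhlenbeck process; Principal minors; Random matrices.

## 1 Introduction

Continuous-time latent models describe interacting domains through a drift matrix $\Gamma$ and a stationary covariance $\Omega$. The pair defines a nondegenerate Ornstein–Uhlenbeck (OU) process when

$$\Omega\succ0,\qquad \Gamma\Omega+\Omega\Gamma^\top\succ0. \tag{1}$$

In their CLOUD framework, Wu, Wang and Huang (2026) build (1) into the parameterization. They motivate this choice by a feasibility bound (their Proposition 1): if the rows of $\Gamma$ are independent and centrally symmetric, then (1) holds for any fixed $\Omega$ with probability at most $2^{-R}$.

A second direct strategy draws $\Gamma$ first and then solves a Lyapunov equation for $\Omega$. It requires only that $\Gamma$ be positive stable, that is, that all its eigenvalues have positive real part. The feasibility bound does not address this strategy, so it is natural to ask whether the same assumption makes stability itself exponentially unlikely.

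Familiar examples suggest that it does. A diagonal drift with fair signs is stable with probability $2^{-R}$. For iid Gaussian entries and $\Omega=I$, the probability of (1) decays exponentially in $R^2$ (Dean and Majumdar, 2006; Wu et al., 2026, Appendix C). Cima, Gasull and Mañosa (2020) estimate the stability probability of iid Gaussian matrices numerically, and prove the bound $2^{-R}$ for scalar equations of order $R$ with iid centered Gaussian coefficients.

The closest constructions come from diagonal stabilization. Fisher and Fuller (1958) showed that a matrix with positive leading principal minors becomes stable after its rows are given widely separated positive scales; see also Ballantine (1970). Nested sequences of principal minors are a standard tool for sparse patterns (Johnson et al., 1997; Belabbas, 2013). However, positivity along a nested sequence fixes all $R$ row signs. Stable patterns without such a sequence exist already in dimension three (Cavers, 2021; Poças, Ramos and Pequito, 2026, Proposition 4). Direct sums of that example are stable under random row signs with probability $2^{-2R/3}$, which is still exponentially small. We know of no earlier example with polynomially large probability.

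This paper makes three contributions. First, we construct matrices whose stability is decided by $\lceil\log_2(R+1)\rceil$ products of row multipliers, provided the multipliers have magnitudes in a prescribed range. This yields centered priors that are stable with probability of order $1/R$. Second, we prove that this number of sign conditions gives the exact minimax probability over multiplier laws. Third, we obtain polynomial probabilities in the identified CLOUD parameter space, where $\Omega$ has unit diagonal.

Section 2 states the results, Section 3 gives low-dimensional examples, and Section 4 discusses limitations. The proofs are in Appendices A–C.

## 2 Methods

### 2.1 Model specification

Let $\mathcal P_R$ be the set of real positive-stable $R\times R$ matrices. By Lyapunov's theorem, $\Gamma\in\mathcal P_R$ exactly when (1) holds for some $\Omega$. Let $\mathcal G_R\subseteq\mathcal P_R$ consist of the drifts for which (1) holds with some correlation matrix $\Omega$. Thus $\mathcal G_R$ is the projection of the identified CLOUD space onto its drift coordinate. Both sets are open.

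**Assumption 1 (Centered independent rows).** The rows of $\Gamma$ are independent, and each has the same law as its negative.

Our basic model is

$$\Gamma=YA,\qquad Y=\operatorname{diag}(y_1,\dots,y_R), \tag{2}$$

where $A$ is a fixed real matrix and the multipliers $y_r$ are iid with a symmetric law $\nu$ on $\mathbb R\setminus\{0\}$. It satisfies Assumption 1. The *sign model* takes $\nu$ uniform on $\{-1,1\}$.

For fixed $\Omega$, the bound $2^{-R}$ cannot be improved: $A=\Omega^{-1}$ gives $\Gamma\Omega+\Omega\Gamma^\top=2Y$, which is positive definite with probability $2^{-R}$.

Throughout, $y_S=\prod_{r\in S}y_r$, and for $L\ge1$,

$$K_R(L)=\{y\in\mathbb R^R:L^{-1}\le|y_r|\le L\text{ for all }r\},\qquad m=\lceil\log_2(R+1)\rceil .$$

The integer $m$ is the number of binary digits of $R$, so $1/(2R)\le2^{-m}\le1/(R+1)$.

### 2.2 Stability under centered priors

**Theorem 1 (Stability from logarithmically many signs).** *For every $R\ge1$, there is a partition of $\{1,\dots,R\}$ into nonempty blocks $B_1,\dots,B_m$ with the following property. For every $L\ge1$, there is a real matrix $A$ such that, for all $y\in K_R(L)$, the eigenvalues of $YA$ are real, simple and nonzero, and*

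$$YA\in\mathcal P_R\quad\Longleftrightarrow\quad y_{B_1}>0,\ \dots,\ y_{B_m}>0 .$$

*In the sign model, $YA$ is therefore positive stable with probability $2^{-m}$. If $R=2^m-1$, its number of negative eigenvalues in that model is uniformly distributed on $\{0,\dots,R\}$.*

The phenomenon does not depend on discrete or degenerate row distributions.

**Corollary 1 (Gaussian rows).** *For every $R\ge1$ and $\eta\in(0,1)$, there are positive-definite matrices $C_1,\dots,C_R$ such that a drift with independent rows $\mathcal N(0,C_r)$ satisfies*

$$\Pr(\Gamma\in\mathcal P_R)\ge(1-\eta)2^{-m}.$$

The construction makes the coefficients of the characteristic polynomial behave like a binary counter. When $R=2^m-1$, the blocks have sizes $1,2,4,\dots$, and the $\ell$th coefficient has the sign of the product over the blocks selected by the binary digits of $\ell$. The main step is the carry, which exchanges all the old coordinates for a new block and then reuses them. Appendix A gives the proofs.

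### 2.3 Optimality and the identified parameter space

For model (2), write $p_R(\nu)=\sup_A\Pr(YA\in\mathcal P_R)$.

**Theorem 2 (Exact minimax probability).** *Let $R\ge1$, and let $\nu$ be a symmetric law on $\mathbb R\setminus\{0\}$.*

(a) *We have $p_R(\nu)\ge2^{-m}$.*

(b) *If $\log|y_1|$ has a density bounded by $\beta$, then $p_R(\nu)\le2^{-m}+2\beta R^3$.*

*Consequently, $\inf_\nu p_R(\nu)=2^{-\lceil\log_2(R+1)\rceil}$.*

Requiring a unit diagonal for $\Omega$ is a further restriction on the drift. It does not restore an exponential bound.

**Theorem 3 (Feasibility with a correlation matrix).** *For every $R\ge1$, there is a matrix $A$ for which the sign model satisfies*

$$\Pr(YA\in\mathcal G_R)\ge\pi_R,\qquad \pi_R=\begin{cases}1/(R+1),&R+1\text{ a power of two},\\ 2/(R+1)^2,&\text{otherwise}.\end{cases}$$

*For every $\eta\in(0,1)$, there are also independent, nondegenerate, centered Gaussian rows with $\Pr(\Gamma\in\mathcal G_R)\ge(1-\eta)\pi_R$.*

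The proofs are in Appendices B and C.

**Remark 1 (Relation to the fixed-covariance bound).** These results are consistent with Wu et al. (2026). Under the Gaussian priors of Theorem 3, every slice of the identified space at fixed $\Omega$ has mass at most $2^{-R}$. Its projection has polynomially large mass because different drifts use different covariances.

## 3 Examples

In dimension three, the construction gives, up to the choice of scales,

$$A=\begin{pmatrix}\epsilon+\epsilon^3&\epsilon&0\\0&0&-\epsilon^2\\ \epsilon&\epsilon&0\end{pmatrix},$$

$$\det(tI+YA)=t^3+(\epsilon+\epsilon^3)y_1t^2+\epsilon^3y_2y_3\,t+\epsilon^6y_1y_2y_3 .$$

This is the zero pattern of the three-dimensional example cited in Section 1. In dimension seven, the blocks are $\{1\}$, $\{2,3\}$ and $\{4,5,6,7\}$. Sixteen of the 128 sign vectors then give a stable drift, whereas any fixed $\Omega$ admits at most one.

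A particular multiplier law can exceed the minimax value. Take

$$U=\begin{pmatrix}1&1&1\\1&-1&0\\1&0&0\end{pmatrix},\qquad V=\begin{pmatrix}1&0&0\\4&2&1\\4&1&0\end{pmatrix}.$$

The leading principal minors of $V^\top YU$ are

$$y_1+4y_2+4y_3,\qquad -4y_1y_2-y_1y_3-4y_2y_3,\qquad -y_1y_2y_3 .$$

None vanishes on $\{-1,1\}^3$, and all are positive when exactly one sign is negative. Lemma A.1 below therefore gives stability probability $3/8$ in the sign model. Repeated use of Lemma A.2 with $k=n$ gives $3/\{2(R+1)\}$ for every $R=2^m-1\ge3$.

## 4 Discussion

Independence and central symmetry of the rows force an exponential penalty when the stationary covariance is chosen without reference to the drift. When the covariance is chosen afterwards, a logarithmic number of sign conditions can suffice. Any exponential bound on the stability probability must therefore use further assumptions.

Three limitations remain. First, the entries within a row are strongly correlated, and we make no claim about priors with independent entries.

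Second, the examples have widely separated decay rates and are not proposed as practical priors. Some loss of stability margin is unavoidable. Under Assumption 1, for $\theta>0$ and the operator norm,

$$\Pr\{\Gamma\neq0,\ \min\operatorname{Re}\lambda(\Gamma)\ge\theta\|\Gamma\|\}\le e^{-\theta^2R/2}.$$

Indeed, independent row signs change neither the law nor the norm of $\Gamma$. The event forces $\operatorname{tr}\Gamma\ge\theta R\|\Gamma\|$, and Hoeffding's inequality applies to the signed diagonal entries.

Third, Theorem 2 is sharp in the minimax sense only. We have not determined $p_R(\nu)$ for signs or for Gaussian multipliers. In particular, we do not know whether the largest stability probability allowed by Assumption 1 tends to zero.

# Supplementary Material

## Appendix A Construction of the stable drifts

### A.1 Frames and separation of scales

A *frame* of dimension $n$ is a pair $(U,V)$ of invertible real $n\times n$ matrices. Write $U_\ell,V_\ell$ for their first $\ell$ columns and $\mathcal U_\ell,\mathcal V_\ell$ for the corresponding spans. Put

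$$M=V^\top YU,\qquad \Delta_\ell(y)=\det(V_\ell^\top YU_\ell),\qquad \Delta_0=1 .$$

The frame is *regular* on a compact set $K\subset(\mathbb R\setminus\{0\})^n$ if no $\Delta_\ell$ vanishes on $K$. In that case, for each $1\le\ell\le n$, the equations

$$\alpha_\ell=1,\qquad \alpha_j=0\ \ (j>\ell),\qquad (M\alpha)_j=0\ \ (j<\ell) \tag{A.1}$$

have a unique solution $\alpha$, which depends continuously on $M$. Define $x_\ell(y)=YU\alpha$. This is a nonzero vector in $Y\mathcal U_\ell\cap\mathcal V_{\ell-1}^\perp$.

The first lemma is the scaling argument of Fisher and Fuller (1958), applied to $M$.

**Lemma A.1 (Separation of scales).** *Let $(U,V)$ be regular on $K$. Put $E=\operatorname{diag}(\epsilon,\dots,\epsilon^n)$ and $A_\epsilon=UEV^\top$. For all small $\epsilon>0$ and all $y\in K$, the matrix $YA_\epsilon$ has distinct real eigenvalues $\lambda_1,\dots,\lambda_n$ with eigenvectors $\hat x_1,\dots,\hat x_n$ such that, uniformly on $K$ as $\epsilon\to0$,*

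$$\epsilon^{-\ell}\lambda_\ell\to\Delta_\ell/\Delta_{\ell-1},\qquad \hat x_\ell\to x_\ell .$$

*Proof.* We have $YA_\epsilon=(YU)EM(YU)^{-1}$. The sum of the principal minors of order $j$ of $EM$ is $\epsilon^{j(j+1)/2}\{\Delta_j+O(\epsilon)\}$.

Substitute $t=\epsilon^\ell s$ in $\det(tI-EM)$. The $j$th term carries the exponent $j(j+1)/2+\ell(n-j)$, which is smallest exactly at $j=\ell-1$ and $j=\ell$. After division by that power of $\epsilon$, the polynomial converges uniformly, coefficient by coefficient, to

$$(-1)^{\ell-1}s^{n-\ell}(\Delta_{\ell-1}s-\Delta_\ell).$$

The limit changes sign at its nonzero root, which gives a real eigenvalue $\lambda_\ell$ with the stated limit. These $n$ eigenvalues have different orders of magnitude, so they exhaust the spectrum.

Let $\alpha$ be a unit eigenvector of $EM$ for $\lambda_\ell$. From $\epsilon^j(M\alpha)_j=\lambda_\ell\alpha_j$ we obtain $\alpha_j=O(\epsilon)$ for $j>\ell$ and $(M\alpha)_j=O(\epsilon)$ for $j<\ell$. The leading block of $M$ of order $\ell-1$ has a bounded inverse on $K$. Hence $\alpha$ is within $O(\epsilon)$ of $\alpha_\ell$ times the solution of (A.1). In particular, $|\alpha_\ell|$ is bounded away from zero, and $\hat x_\ell=YU\alpha/\alpha_\ell$ converges to $x_\ell$. ∎

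Thus, for small $\epsilon$, the number of negative eigenvalues of $YA_\epsilon$ equals the number of sign changes in $(\Delta_0,\dots,\Delta_n)$. The matrix is positive stable exactly when every $\Delta_\ell$ is positive.

### A.2 The extension step

Let $(U,V)$ be regular on $K$, and let $0\le k\le n$. Suppose that $\mathcal U_k$ and $\mathcal V_k$ have bases $f_1,\dots,f_k$ and $g_1,\dots,g_k$ satisfying

$$\max\operatorname{supp}f_j<\min\operatorname{supp}g_{j+1}\qquad(1\le j<k). \tag{A.2}$$

For $k=n$, this always holds with $f_j=g_j=e_j$, the standard basis vectors.

Adjoin $k+1$ coordinates to $\mathbb R^n$, with basis vectors $h_0,\dots,h_k$. Their multipliers $z=(z_0,\dots,z_k)$ range over a compact set $K'\subset(\mathbb R\setminus\{0\})^{k+1}$. Write $Z=\operatorname{diag}(z)$ and $D=\operatorname{diag}(y,z)$.

For $\delta,\tau>0$, define linear maps $\phi$ on $\mathcal U_k$ and $\psi$ on $\mathcal V_k$, and a diagonal matrix $T$, by

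$$\phi f_j=f_j+\delta h_j,\qquad \psi g_j=g_j+h_{j-1},\qquad T=\operatorname{diag}(\tau,\dots,\tau^n).$$

With a sign $\sigma\in\{-1,1\}$, set

$$U'=[\,\phi U_k\mid\sigma h_0\mid TU\,],\qquad V'=[\,\psi V_k\mid h_k\mid T^{-1}V\,]. \tag{A.3}$$

In each matrix, the last $n$ columns span $\mathbb R^n$, and the other columns span the new coordinates modulo $\mathbb R^n$. Hence $(U',V')$ is a frame of dimension $n+k+1$. Primes denote quantities belonging to this frame.

**Lemma A.2 (Carry).** *One can choose $\sigma$ so that, for small $\delta$ and then small $\tau$, the frame (A.3) is regular on $K\times K'$ and*

$$\operatorname{sgn}\Delta'_\ell=\operatorname{sgn}\Delta_\ell\quad(0\le\ell\le k),$$

$$\operatorname{sgn}\Delta'_{k+1+\ell}=\operatorname{sgn}(\Delta_\ell\det Z)\quad(0\le\ell\le n).$$

*Proof.* The leading block of $M'=V'^\top DU'$ of order $k$ is $V_k^\top YU_k+O(\delta)$, and it does not involve $\tau$. This proves the first assertion for small $\delta$. Fix such a $\delta$.

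Define $P,Q:\mathbb R^{n+k+1}\to\mathbb R^n$ to be the identity on $\mathbb R^n$, with

$$Ph_0=0,\quad Ph_j=-\delta^{-1}f_j,\qquad Qh_k=0,\quad Qh_{j-1}=-g_j\qquad(1\le j\le k).$$

Then $PU'=[\,0\mid TU\,]$ and $QV'=[\,0\mid T^{-1}V\,]$. The last $n$ rows of $U'^{-1}$ and $V'^{-1}$ are therefore

$$U^{-1}T^{-1}P\qquad\text{and}\qquad V^{-1}TQ. \tag{A.4}$$

It follows that the lower right $n\times n$ block of $M'^{-1}=U'^{-1}D^{-1}V'^{-\top}$ is $U^{-1}H_\tau V^{-\top}$, where

$$H_\tau=T^{-1}HT,\qquad H=PD^{-1}Q^\top=Y^{-1}+\delta^{-1}\sum_{j=1}^{k-1}z_j^{-1}f_jg_{j+1}^\top .$$

By (A.2), the sum is strictly upper triangular. Hence $\det H_\tau=1/\det Y$. Moreover, $(H_\tau)_{ij}=\tau^{j-i}H_{ij}$, so $H_\tau\to Y^{-1}$ uniformly as $\tau\to0$.

Jacobi's complementary minor identity gives

$$\Delta'_{k+1}=\det M'\,\det(U^{-1}H_\tau V^{-\top})=c\det Z,\qquad c=\frac{\det U'\det V'}{\det U\det V}.$$

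The constant $c$ is nonzero and proportional to $\sigma\delta^k$. It does not depend on $\tau$, because the factors $\det T$ and $\det T^{-1}$ cancel. Choose $\sigma$ so that $c>0$.

The leading block of $M'$ of order $k+1$ is now invertible. Its Schur complement is the inverse of the lower right block of $M'^{-1}$, namely $V^\top H_\tau^{-1}U$. This converges uniformly to $M$. Thus $\Delta'_{k+1+\ell}/\Delta'_{k+1}\to\Delta_\ell$ uniformly, which proves the second assertion. ∎

The case $k=n$ takes dimension $n$ to $2n+1$. To reach $2n$, we need $k=n-1$ and one further property.

Let $a^\top$ and $b^\top$ be the last rows of $U^{-1}$ and $V^{-1}$. Call the frame *pointed* if the supports of $a$ and $b$ have exactly one common index. We may then order the coordinates so that, for some $p$,

$$a_pb_p\ne0,\qquad\operatorname{supp}b\subseteq\{1,\dots,p\},\qquad\operatorname{supp}a\subseteq\{p,\dots,n\}. \tag{A.5}$$

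Reordering permutes the rows of $U,V$ and the entries of $y$ together, so it leaves the minors $\Delta_\ell$ unchanged.

**Lemma A.3 (Pointed frames).** *Under (A.5), bases satisfying (A.2) exist for $k=n-1$ and for $k=n$. In both cases, the frame (A.3) is pointed.*

*Proof.* The case $k=n$ uses the standard basis. For $k=n-1$, we have $\mathcal U_k=a^\perp$ and $\mathcal V_k=b^\perp$. Take

$$f_j=e_j,\qquad g_j=e_j-\frac{b_j}{b_p}e_p\qquad(1\le j<p),$$

$$f_j=e_{j+1}-\frac{a_{j+1}}{a_p}e_p,\qquad g_j=e_{j+1}\qquad(p\le j<n).$$

For $j<p$, the vector $f_j$ is supported at $j$, and $g_{j+1}$ is supported on indices at least $j+1$. For $j\ge p$, the support of $f_j$ ends at $j+1$, and $g_{j+1}=e_{j+2}$. This proves (A.2).

By (A.4), the new last rows are $a^\top T^{-1}P$ and $b^\top TQ$. On the old coordinates, they have the same supports as $a$ and $b$. The first is nonzero at $h_j$ only if $j\ge1$ and $\max\operatorname{supp}f_j\ge p$. The second is nonzero there only if $j<k$ and $\min\operatorname{supp}g_{j+1}\le p$. Condition (A.2) prevents both from occurring. ∎

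### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix $L$. We construct by induction a pointed frame, regular on $K_R(L)$, and a partition into $m$ blocks, such that all $\Delta_\ell$ are positive exactly when all block products are positive. For $R=1$, take $U=V=1$ and one block.

For $R\ge2$, put $n=\lfloor R/2\rfloor$ and $k=R-n-1\in\{n-1,n\}$. Apply Lemmas A.2 and A.3 to the frame of dimension $n$, with $K=K_n(L)$ and $K'=K_{k+1}(L)$. Afterwards, restore the original order of the old coordinates and declare the new coordinates to be one new block.

The new frame is pointed and regular on $K_R(L)$. By Lemma A.2, all its minors are positive exactly when $\det Z>0$ and all the old minors are positive. Since $R$ has one more binary digit than $n$, there are $m$ blocks. The partition does not depend on $L$.

Lemma A.1 now supplies $A$. In the sign model, the products over the disjoint blocks are independent fair signs, so the stability probability is $2^{-m}$.

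Finally, suppose that $R=2^m-1$, so that every step has $k=n$. A step replaces the sign sequence $s=(s_0,\dots,s_n)$ of the minors, where $s_0=1$, by the concatenation $(s,\chi s)$. Here $\chi=\operatorname{sgn}\det Z$ is a fair sign independent of $s$. This is the recursion for the functions of Walsh (1923).

If $s$ has $N$ sign changes, the new sequence has $2N+\mathbf 1\{\chi s_n<0\}$. The indicator is a fair bit independent of $N$. Hence uniformity on $\{0,\dots,n\}$ implies uniformity on $\{0,\dots,2n+1\}$. The case $n=1$ is immediate. ∎

*Proof of Corollary 1.* For any symmetric law $\nu$ on $\mathbb R\setminus\{0\}$, the signs of the multipliers are independent of their magnitudes. The matrix of Theorem 1 therefore satisfies

$$\Pr(YA\in\mathcal P_R)\ge2^{-m}\Pr\{y\in K_R(L)\}. \tag{A.6}$$

Take $\nu=\mathcal N(0,1)$, and choose $L$ so that the last probability exceeds $1-\eta/2$.

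Let $\Gamma_\kappa=YA+\kappa G$, where $G$ is independent of $Y$ and has iid standard Gaussian entries. If $A_r^\top$ is row $r$ of $A$, the rows of $\Gamma_\kappa$ are independent with laws $\mathcal N(0,A_rA_r^\top+\kappa^2I)$. Since $\mathcal P_R$ is open, Fatou's lemma gives

$$\liminf_{\kappa\downarrow0}\Pr(\Gamma_\kappa\in\mathcal P_R)\ge\Pr(YA\in\mathcal P_R).$$

A sufficiently small $\kappa>0$ proves the claim. ∎

## Appendix B The minimax probability

*Proof of Theorem 2.* Part (a) follows from (A.6) as $L\to\infty$.

For part (b), we use the isolation argument of Mulmuley, Vazirani and Vazirani (1987). Fix $A$. If $YA$ is positive stable, then $\det(tI+YA)$ is a product of linear and quadratic polynomials with positive coefficients. Hence

$$c_k(y)=\sum_{|S|=k}\det(A_{SS})\,y_S>0\qquad(1\le k\le R).$$

Let $\mathcal S_k$ be the family of sets of size $k$ with $\det(A_{SS})\ne0$. If some $\mathcal S_k$ is empty, the stability probability is zero. Otherwise, for $S\in\mathcal S_k$, put

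$$W_S=\log|\det(A_{SS})|+\sum_{r\in S}\log|y_r| .$$

Suppose that $\mathcal S_k$ has members both containing and omitting an index $r$. Define the event

$$\mathcal E_{k,r}=\Big\{\big|\max_{S\in\mathcal S_k,\,r\in S}W_S-\max_{S\in\mathcal S_k,\,r\notin S}W_S\big|\le R\log2\Big\}.$$

Given the other magnitudes, this event confines $\log|y_r|$ to an interval of length $2R\log2$. The union $\mathcal E$ of these events thus has probability at most $2\beta R^3\log2\le2\beta R^3$.

Condition on magnitudes outside $\mathcal E$, and let $S_k$ maximize $W_S$ over $\mathcal S_k$. Every other $S\in\mathcal S_k$ has $W_S<W_{S_k}-R\log2$. Otherwise, $\mathcal E_{k,r}$ would occur for any $r$ in the symmetric difference of $S$ and $S_k$.

There are fewer than $2^R$ other terms in $c_k$, so the term indexed by $S_k$ determines the sign of $c_k$ for every choice of multiplier signs. Stability therefore prescribes the signs of $y_{S_1},\dots,y_{S_R}$.

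These are $R$ affine equations over $\mathbb F_2$ in the multiplier signs. Their coefficient vectors are the indicators of $S_1,\dots,S_R$, which are distinct and nonzero because $|S_k|=k$. Their span has at least $R+1$ elements, and hence dimension at least $m$. The signs are conditionally uniform, so the conditional stability probability is at most $2^{-m}$. This proves (b).

Taking $\log|y_1|$ uniform on an interval of length $1/\beta$ and letting $\beta\to0$ gives the infimum. ∎

## Appendix C Correlation matrices as stationary covariances

### C.1 Balanced frames

Write $x^{\circ2}$ for the entrywise square of a vector. For a frame regular on $K$, let $X(y)$ be the matrix with columns $x_1(y)^{\circ2},\dots,x_n(y)^{\circ2}$.

Call the frame *balanced on $K$ by a vector $w$* if, for every $y\in K$, the matrix $X(y)$ is invertible and $X(y)^{-1}w$ has positive entries. The same $w$ must serve for all $y$. By compactness, these two conditions persist under uniformly small perturbations of $X(y)$.

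**Lemma C.1 (Extension preserves balance).** *Suppose that $(U,V)$ is balanced on $K$ by $w$. In (A.3), take $k=n$ and $f_j=g_j=e_j$. For small $\delta$ and then small $\tau$, the new frame is balanced on $K\times K'$ by some vector $w'$.*

*Proof.* Write vectors in $\mathbb R^{2n+1}$ as $(\xi,\zeta)$, with old coordinates $\xi_1,\dots,\xi_n$ and new coordinates $\zeta_0,\dots,\zeta_n$. The definitions of $\phi$ and $\psi$ give

$$(\xi,\zeta)\in D\mathcal U'_{n+1}\iff\zeta_j=\delta(z_j/y_j)\xi_j\quad(1\le j\le n), \tag{C.1}$$

$$(\xi,\zeta)\perp\mathcal V'_n\iff\zeta_{j-1}=-\xi_j\quad(1\le j\le n). \tag{C.2}$$

Define an invertible linear map by

$$J(\xi,\zeta)=\big((\xi_j-\zeta_{j-1})_{j=1}^n,\ \zeta_n,\ T^{-2}\xi\big).$$

We examine the three groups of columns of $JX'$.

*The first $n$ columns.* For $\ell\le n$, we have $x'_\ell=D\phi(U\alpha)$, where $\alpha$ solves (A.1) for the leading block $M+O(\delta)$ of $M'$. The old coordinates of $x'_\ell$ converge to $x_\ell$ as $\delta\to0$, and its new coordinates are $O(\delta)$. The upper left block $X_1$ of $JX'$ therefore converges uniformly to $X$. It does not depend on $\tau$.

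*The middle column.* The vector $x'_{n+1}=(\xi,\zeta)$ satisfies both (C.1) and (C.2). If $\zeta_n=0$, these equations force $\xi_n,\zeta_{n-1},\dots,\xi_1,\zeta_0$ to vanish in turn, which is impossible. The corresponding column of $JX'$ thus has the form $(0,\rho,*)$, with $\rho=\zeta_n^2>0$.

*The last $n$ columns.* For $1\le i\le n$, the vector $x'_{n+1+i}=(\xi,\zeta)$ is orthogonal to $\mathcal V'_{n+1}$. It therefore satisfies (C.2) and $\zeta_n=0$, so it equals $Q^\top\xi$. Its column in $JX'$ is $(0,0,(T^{-1}\xi)^{\circ2})$.

Write $x'_{n+1+i}=DU'\alpha'$ as in (A.1), and let $\alpha$ consist of the last $n$ entries of $\alpha'$. Then $\alpha_i=1$ and $\alpha_j=0$ for $j>i$. Applying $PD^{-1}$ gives $H\xi=TU\alpha$, that is,

$$T^{-1}\xi=H_\tau^{-1}U\alpha .$$

Orthogonality to $T^{-1}\mathcal V_{i-1}$ gives $(V^\top H_\tau^{-1}U\alpha)_j=0$ for $j<i$. These are the equations defining $x_i$, with $Y$ replaced by $H_\tau^{-1}$. Hence $T^{-1}\xi\to x_i$ uniformly as $\tau\to0$, and the lower right block $X_3$ of $JX'$ converges uniformly to $X$.

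We have shown that

$$JX'=\begin{pmatrix}X_1&0&0\\ *&\rho&0\\ *&*&X_3\end{pmatrix}.$$

Fix $\delta$ and then $\tau$ small enough that Lemma A.2 applies and that $X_1^{-1}w$ and $X_3^{-1}w$ exist and have positive entries on $K\times K'$. All blocks are continuous on this compact set.

Solve $JX'c=(w,s,tw)$ by forward substitution. The first $n$ entries of $c$ are positive. The next entry is positive throughout $K\times K'$ for a sufficiently large constant $s$. With $s$ fixed, the last $n$ entries are $tX_3^{-1}w$ plus a bounded vector, so they are positive for a sufficiently large constant $t$. Take $w'=J^{-1}(w,s,tw)$. ∎

### C.2 Proof of Theorem 3

*Proof.* The one-dimensional frame $U=V=1$ is balanced on $K_1(L)$ by $w=1$. Two operations preserve balance.

- Lemma C.1 takes dimension $n$ to $2n+1$.
- Replacing $(U,V)$ by $(U\oplus1,V\oplus1)$ takes dimension $n$ to $n+1$. Here $X$ becomes $X\oplus y_{n+1}^2$, the vector $w$ becomes $(w,1)$, and the new minor is $y_{n+1}\Delta_n$.

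Each operation adds one block and preserves the property that all minors are positive exactly when all block products are positive.

Use the first operation to reach odd dimensions and the second to reach even dimensions. This gives a frame balanced on $K_R(L)$ with $q(R)$ blocks, where

$$q(1)=1,\quad q(2)=2,\qquad q(2n+1)=q(n)+1,\quad q(2n+2)=q(n)+2\qquad(n\ge1).$$

Induction gives $q(2^m-1)=m$ and $2^{q(R)}\le(R+1)^2/2$ for all $R$. Hence $2^{-q(R)}\ge\pi_R$.

Let $w$ balance this frame. By Lemma A.1, for one sufficiently small $\epsilon$ and every $y\in K_R(L)$, the eigenvectors of $\Gamma=YA_\epsilon$ satisfy

$$w=\sum_\ell c_\ell\,\hat x_\ell^{\circ2}\qquad\text{with all }c_\ell>0 .$$

The matrix $\Omega=\sum_\ell c_\ell\hat x_\ell\hat x_\ell^\top$ is positive definite and has diagonal $w$. When all block products are positive, so are all the eigenvalues $\lambda_\ell$, and

$$\Gamma\Omega+\Omega\Gamma^\top=2\sum_\ell c_\ell\lambda_\ell\,\hat x_\ell\hat x_\ell^\top\succ0 .$$

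Put $W=\operatorname{diag}(w)^{1/2}$ and $A=W^{-1}A_\epsilon W$. Neither matrix depends on $y$. Since $W$ commutes with $Y$, we have $YA=W^{-1}\Gamma W$. This drift satisfies (1) with the correlation matrix $W^{-1}\Omega W^{-1}$. Consequently,

$$\Pr(YA\in\mathcal G_R)\ge\pi_R\Pr\{y\in K_R(L)\}.$$

Taking $L=1$ proves the claim for signs. Since $\mathcal G_R$ is open, the perturbation used for Corollary 1 proves the claim for Gaussian rows. ∎
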